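# Series Inequalities, Network Flows and the Limits of a Completion Time Relaxation for Precedence Constrained Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far series inequalities can improve the linear programming (LP) relaxation of $1|prec|\sum_j w_jC_j$ studied by Margot, Queyranne and Wang. The benchmark is Potts's linear ordering relaxation, whose value exceeds that of this LP by a factor of 2 in the worst case. We show that series inequalities reduce this factor to exactly $(1+\sqrt2)/2$, and that one minimum cost flow computation per Sidney block already achieves it. The factor stays the same if one adds every inequality that is valid for a two-dimensional suborder of the precedence order. Finally, we show that the LP with all parallel and series inequalities is NP-hard to solve and has no linear extended formulation of polynomial size, even for unit processing times and orders of height two.

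*Subject classifications:* Production/scheduling, single machine: lower bounds. Networks/graphs, flow algorithms: Sidney decompositions. Programming, linear: comparison of relaxations, extended formulations.

## 1 Introduction

In the problem $1|prec|\sum_j w_jC_j$, one machine must execute a set $N$ of $n$ jobs without interruption, in a sequence that respects a partial order $\prec$. Job $j$ has processing time $p_j>0$ and weight $w_j\ge0$. We seek the least possible value $z^*$ of the weighted sum of the completion times $C_j$.

Queyranne and Wang (1991) studied two families of valid inequalities in the variables $C_j$, the *parallel* and the *series* inequalities. They proved that these describe the scheduling polyhedron when $\prec$ is series-parallel. Margot, Queyranne and Wang (2003) kept only the parallel inequalities and the precedence constraints. They showed that, on each block of a finest Sidney (1975) decomposition, this LP is essentially the dual of a minimum cost flow problem. Their work leaves two natural questions. How much can be gained by restoring the series inequalities? And can the resulting LP still be solved by network flows?

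A worst-case comparison with $z^*$ does not answer the first question. The basic LP is within a factor of 2 of $z^*$ (Hall et al. 1997). The linear ordering relaxation of Potts (1980) implies all parallel and series inequalities (see Wolsey 1990, and Queyranne and Schulz 1996), and yet its gap is also 2 (Chekuri and Motwani 1999). We therefore measure each relaxation against Potts's.

The closest earlier result we know is the 3/2-approximation algorithm of Correa and Schulz (2005) for two-dimensional orders. An analysis of that kind, which sets all undecided ordering variables to 1/2, shows that on a single Sidney block Potts's bound is at most 3/2 times the bound given by parallel and series inequalities. We are not aware of an earlier determination of the exact ratio, or of the complexity of the latter bound.

In Section 3, we define a lower bound that takes one minimum cost flow computation per Sidney block, with the jobs as nodes. It follows from the parallel inequalities and the series inequalities that have a single job on one side. We prove that Potts's bound is at most
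$$\gamma=\frac{1+\sqrt2}{2}\approx1.207$$
times this bound. Like the Lagrangian bound of Hoogeveen and Van de Velde (1995), it exploits the fact that the slacks of the precedence constraints cannot all be small.

In Section 4, we show that the full family of series inequalities does not improve on $\gamma$. Neither does the family of all inequalities implied by Potts's relaxations of the suborders of any fixed dimension. Our instances admit neither a Sidney decomposition nor a series decomposition, so the recursive procedure of Margot, Queyranne and Wang leaves them intact.

In Section 5, we answer the second question in the negative. The LP with all parallel and series inequalities is NP-hard, although it lies between two polynomially solvable relaxations. Without any complexity assumption, its linear extended formulations can require $2^{\Omega(n^{1/3})}$ inequalities.

## 2 Basic notations and definitions

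We write $p(J)=\sum_{j\in J}p_j$, and similarly for other vectors, and $s^+=\max\{s,0\}$. A set is *initial* if it contains all predecessors of its members, and *terminal* if its complement is initial. We write $A\prec B$ if $i\prec j$ for all $i\in A$ and $j\in B$. A vector $x$ is *isotone* if $x_i\le x_j$ whenever $i\prec j$.

We use the midpoints $M_j=C_j-p_j/2$ as variables, so the objective is $\sum_jw_j(M_j+p_j/2)$. For nonempty $J$, let $\overline M(J)=\sum_{j\in J}p_jM_j/p(J)$. The parallel and series inequalities are, for nonempty sets,
$$\overline M(J)\ge \frac{p(J)}2\qquad(J\subseteq N),\tag{1}$$
$$\overline M(B)-\overline M(A)\ge\frac{p(A)+p(B)}2\qquad(A\prec B).\tag{2}$$
Inequality (2) is a *precedence constraint* if $|A|=|B|=1$, and it is *simple* if $|A|=1$ or $|B|=1$. We consider three minimum objective values:

- $z_P$, subject to (1) and the precedence constraints;
- $z_S$, subject to (1) and the simple series inequalities;
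- $z_{QW}$, over the polyhedron $Q$ defined by all of (1) and (2).

Thus $z_P$ is the LP bound of Margot, Queyranne and Wang.

A *fractional ordering* is a matrix $\delta\in[0,1]^{N\times N}$ with
$$\delta_{ij}+\delta_{ji}=1\quad\text{and}\quad\delta_{ij}+\delta_{jk}+\delta_{ki}\le2\qquad\text{for all }i,j,k.$$
In particular, $\delta_{jj}=1/2$. Its midpoints are $M_j(\delta)=\sum_ip_i\delta_{ij}$. Let $\mathcal L(\prec)$ be the set of fractional orderings with $\delta_{ij}=1$ for all $i\prec j$. Potts's bound $z_{LO}$ is the minimum objective value of $M(\delta)$ over $\delta\in\mathcal L(\prec)$.

Call $\delta$ *monotone* if $\delta_{ki}\le\delta_{kj}$ for all $k$ and all $i\prec j$. The *correction* $\delta'$ of $\delta$ is obtained by setting $\delta'_{ij}=1$ and $\delta'_{ji}=0$ for all $i\prec j$, and leaving the other entries unchanged.

**Lemma 2.1** *Every member of $\mathcal L(\prec)$ is monotone. The correction of a monotone fractional ordering belongs to $\mathcal L(\prec)$.*

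**Proof:** When $\delta_{ij}=1$, the triangle inequality for $i,j,k$ is equivalent to $\delta_{ki}\le\delta_{kj}$. This proves the first statement.

Now let $\delta$ be monotone and $i\prec j$. If $k\prec j$ then $\delta'_{kj}=1$, and if $i\prec k$ then $\delta'_{ki}=0$. Any other $k$ is incomparable to both $i$ and $j$, so these two entries are unchanged. Hence $\delta'$ is monotone.

A triangle inequality is affected by the correction only if two of its jobs are comparable, say $i$ and $j$. If $j\prec i$, it holds because $\delta'_{ij}=0$. If $i\prec j$, it holds because $\delta'$ is monotone. □

The next lemma is known (see Queyranne and Schulz 1996). We include its short proof.

**Lemma 2.2** *If $\delta\in\mathcal L(\prec)$ then $M(\delta)\in Q$. Hence $z_P\le z_S\le z_{QW}\le z_{LO}\le z^*$.*

**Proof:** We have $\sum_{i,j\in J}p_ip_j\delta_{ij}=p(J)^2/2$, which implies (1). The left side of (2) equals
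$$\sum_{k\in N}p_k\sum_{i\in A,\,j\in B}\frac{p_ip_j}{p(A)p(B)}(\delta_{kj}-\delta_{ki}).$$
The terms with $k\in A$ add up to $p(A)/2$, and those with $k\in B$ add up to $p(B)/2$. The others are nonnegative by Lemma 2.1. □

A *Sidney decomposition* $(J_1,\dots,J_q)$ is obtained by repeatedly removing a nonempty initial set of largest ratio $\rho(J)=w(J)/p(J)$. It satisfies $\rho(J_1)\ge\dots\ge\rho(J_q)$. Following Margot, Queyranne and Wang, we call an instance *stiff* if $\rho(I)<\rho(N)$ for every nonempty initial set $I\ne N$. It is *series decomposable* if $I\prec N\setminus I$ for some such set $I$.

## 3 A Network Flow Bound

In this section, we attach a number $\varphi\in[0,1]$ to each Sidney block. Its square gives a lower bound on $z_S$, and the number itself gives an upper bound on $z_{LO}$.

### 3.1 The Flow Problem of a Block

Let $J$ be a block of a Sidney decomposition, with $P=p(J)$ and $W=w(J)$. Whenever we work with one block, all job indices range over that block. Put
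$$d_j=Pw_j-Wp_j.$$
Then $d(J)=0$, and $d(I)\le0$ for every set $I$ that is initial in $J$. An isotone vector is a constant vector plus a nonnegative combination of characteristic vectors of terminal sets. Therefore
$$\sum_jd_jx_j\ge0\qquad\text{for every isotone }x\in\mathbb R^J.\tag{3}$$
Define
$$\Phi=\min\Big\{\sum_jd_jx_j+\sum_{i\prec j}p_iw_j\,(1-x_j+x_i)^+\ :\ x\text{ isotone}\Big\}.\tag{4}$$
By (3) and the choice $x=0$, we have $0\le\Phi\le PW$. Let $\varphi=\Phi/(PW)$, with $\varphi=0$ if $W=0$.

Problem (4) is an LP with constraints $x_j-x_i\ge0$, $x_j-x_i+s_{ij}\ge1$ and $s_{ij}\ge0$ for $i\prec j$. Its matrix is totally unimodular, so it has an integer optimal solution.

Its dual asks for a flow of maximum profit in which node $j$ has net inflow $d_j$. Each pair $i\prec j$ gives two arcs from $i$ to $j$. One has capacity $p_iw_j$ and profit 1, and the other has infinite capacity and profit 0. Thus $\varphi$ is found by one minimum cost flow computation.

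### 3.2 Comparison with the LP Relaxations

Fix any Sidney decomposition. Let $P_k$, $W_k$ and $\varphi_k$ be the values for block $J_k$, and let $T_k=P_1+\dots+P_k$, with $T_0=0$. Define
$$z_0=\frac12\sum_{j\in N}w_jp_j+\sum_kW_k\Big(T_{k-1}+\frac{P_k}2\Big),\qquad z_F=z_0+\frac12\sum_kW_kP_k\varphi_k^2.$$
Apart from its first term, $z_0$ is the elementary bound called $WP$ by Margot, Queyranne and Wang.

**Theorem 3.1** *For every instance,*
$$z_F\ \le\ z_S\ \le\ z_{QW}\ \le\ z_{LO}\ \le\ z_0+\frac12\sum_kW_kP_k\varphi_k .$$

**Proof:** The two middle inequalities are in Lemma 2.2. We treat the outer ones separately.

**Lemma 3.2** *We have $z_0\le z_P$ and $z_F\le z_S$.*

**Proof:** Let $M$ satisfy (1) and the precedence constraints. Then $M$ is isotone. Write $\rho_k=W_k/P_k$ and $\rho_{q+1}=0$. Applying (1) to the sets $J_1\cup\dots\cup J_k$, we obtain
$$\sum_k\rho_k\sum_{j\in J_k}p_jM_j\ \ge\ \sum_k(\rho_k-\rho_{k+1})\frac{T_k^2}2\ =\ \sum_kW_k\Big(T_{k-1}+\frac{P_k}2\Big).$$
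Since $w_j=\rho_kp_j+d_j/P_k$ for $j\in J_k$, the objective value of $M$ is at least
$$z_0+\sum_k\frac1{P_k}\sum_{j\in J_k}d_jM_j.\tag{5}$$
Together with (3), this gives $z_0\le z_P$.

Suppose that $M$ also satisfies the simple series inequalities. By (5), it suffices to prove that $\sum_jd_jM_j\ge WP^2\varphi^2/2$ in each block. For $\varphi=0$ this is (3), so assume that $h=P\varphi$ is positive.

Fix a job $j$ in the block, and let $A=\{i\in J:i\prec j,\ M_j-M_i<h\}$. If $A\neq\emptyset$, then (2) for $A$ and $\{j\}$ gives
$$\sum_{i:\,i\prec j}p_i(h-M_j+M_i)^+=p(A)\big(h-M_j+\overline M(A)\big)\le p(A)\Big(h-\frac{p(A)}2\Big)\le\frac{h^2}2.$$
If $A=\emptyset$, the sum is zero. Substituting $x=M/h$ in (4), we get
$$\sum_jd_jM_j\ \ge\ h\Phi-\frac{Wh^2}2\ =\ \frac{WP^2\varphi^2}2.\qquad\square$$

**Lemma 3.3** *On each block, there is a $\delta'\in\mathcal L(\prec)$ with $\sum_{i,j}p_iw_j\delta'_{ij}\le PW(1+\varphi)/2$.*

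**Proof:** Let $x$ be an integer optimal solution of (4), and put
$$\delta_{ij}=\frac{1+\operatorname{sgn}(x_j-x_i)}2.$$
This is the average of all linear orderings that sort the jobs by $x$, so it is a fractional ordering. It is monotone because $x$ is isotone. By Lemma 2.1, its correction $\delta'$ lies in $\mathcal L(\prec)$. The only entries that increase are those with $i\prec j$ and $x_i=x_j$, and each of them increases by $1/2$. Hence
$$2\sum_{i,j}p_iw_j\delta'_{ij}\le PW+\sum_{i,j}p_iw_j\operatorname{sgn}(x_j-x_i)+\sum_{i\prec j}p_iw_j(1-x_j+x_i)^+.\tag{6}$$

The function $\chi(s)=s-\operatorname{sgn}(s)$ is odd and nondecreasing on the integers. Let $u_j=\sum_ip_i\chi(x_j-x_i)$. Then $u$ is isotone, and $\sum_jp_ju_j=0$ by antisymmetry. Applying (3) to $u$ yields $\sum_jw_ju_j\ge0$, that is,
$$\sum_{i,j}p_iw_j\operatorname{sgn}(x_j-x_i)\ \le\ \sum_{i,j}p_iw_j(x_j-x_i)\ =\ \sum_jd_jx_j.$$
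So the right side of (6) is at most $PW+\Phi$. □

To finish the proof of Theorem 3.1, use the matrix of Lemma 3.3 inside each block. When $i$ is in an earlier block than $j$, set $\delta'_{ij}=1$ and $\delta'_{ji}=0$. A triangle inequality that involves more than one block contains a zero entry, so $\delta'\in\mathcal L(\prec)$. Its objective value is at most
$$\frac12\sum_{j\in N}w_jp_j+\sum_k\Big(W_kT_{k-1}+\frac{W_kP_k(1+\varphi_k)}2\Big),$$
as required. □

**Corollary 3.4** *For every instance, $z_{LO}\le\gamma z_F$ and $(z_{LO}-z_0)^2\le z_0(z_F-z_0)$.*

**Proof:** We have $z_0\ge\frac12\sum_kW_kP_k$. The first claim then follows from $1+\varphi\le\gamma(1+\varphi^2)$, which holds because $4\gamma(\gamma-1)=1$. The second follows from the Cauchy–Schwarz inequality. □

### 3.3 Orders of Bounded Fractional Dimension

For $f\ge2$, an order has *fractional dimension* at most $f$ if some random linear extension puts $i$ before $j$ with probability at least $1/f$, for every ordered pair of incomparable jobs. Ambühl et al. (2011) used such distributions to round a relaxation with $O(n^2)$ variables within a factor of $2-2/f$. They also yield a guarantee for the flow bound.

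**Corollary 3.5** *If $\prec$ has fractional dimension at most $f$, then $z^*\le c\,z_F$, where*
$$c=1-\frac1f+\sqrt{\Big(1-\frac1f\Big)^2+\frac1{f^2}}.$$

**Proof:** Schedule the blocks in order. Sort each block by the vector $x$ of Lemma 3.3, and break ties by the random linear extension. For $i,j$ in a block, let $\pi_{ij}$ be the probability that $i$ comes before $j$, with $\pi_{jj}=1/2$.

If $\delta'_{ij}\in\{0,1\}$ then $\pi_{ij}=\delta'_{ij}$. Otherwise $\delta'_{ij}=1/2$ and $\pi_{ij}\le1-1/f$. In both cases $\pi_{ij}\le1-2/f+2\delta'_{ij}/f$. Therefore
$$\sum_{i,j}p_iw_j\pi_{ij}\le PW\Big(1-\frac1f+\frac\varphi f\Big)\le c\,PW\,\frac{1+\varphi^2}2,$$
where the last step uses $c(c-2+2/f)=1/f^2$. Summing over the blocks and using $c\ge1$, we find that the expected cost is at most $c\,z_F$. □

The constant is $\gamma$ for $f=2$, and $2-2/f+O(f^{-2})$ in general. We do not claim that it is tight for these classes of orders.

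## 4 Limits of the LP Relaxation: a family of stiff instances

In this section, we show that Corollary 3.4 is best possible, even if $z_F$ is replaced by a bound that uses a much larger family of inequalities than (1) and (2).

### 4.1 Inequalities from Suborders

A *suborder* is a partial order $\prec'$ on $N$ such that $i\prec'j$ implies $i\prec j$. Its *VC-dimension* is the largest size of a set $S$ such that every subset of $S$ has the form $\{i\in S:i\prec'j\}$ for some job $j$.

An order of dimension at most $D$, that is, an intersection of $D$ linear orders, has VC-dimension at most $D$. Indeed, among any $D+1$ jobs there is one that is not the last of them in any of these linear orders. Every predecessor set that contains the other $D$ jobs also contains this one.

Let
$$R(\prec')=\{M(\delta)+e\ :\ \delta\in\mathcal L(\prec'),\ e\ge0,\ e\text{ isotone for }\prec'\}.$$
This is Potts's relaxation for $\prec'$, with $e_j$ representing the total idle time before job $j$. For $D\ge1$, let $z^{(D)}$ be the minimum objective value over the intersection of the sets $R(\prec')$, taken over all suborders of VC-dimension at most $D$.

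**Proposition 4.1** *We have $z_{QW}\le z^{(D)}\le z_{LO}$. For $D\ge2$, the constraints defining $z^{(D)}$ imply every linear inequality that is valid for all feasible schedules of some two-dimensional suborder.*

**Proof:** The upper bound holds because $\mathcal L(\prec)\subseteq\mathcal L(\prec')$. By Lemma 2.2, all points of $R(\prec')$ satisfy (1) and the series inequalities of $\prec'$. If $A\prec B$, then $A\times B$ is a suborder of VC-dimension 1. This gives the lower bound.

For the last statement, we use the fact that $z_{LO}=z^*$ for orders of dimension at most two and all nonnegative weights (Correa and Schulz 2005, combined with Ambühl and Mastrolilli 2009). Let $cM\ge\beta$ be valid for such an order $\prec'$. The sum $\sum_jp_jM_j(\delta)$ is constant on $\mathcal L(\prec')$, and adding a multiple of $p$ makes $c$ nonnegative. Hence the minimum of $cM(\delta)$ over $\mathcal L(\prec')$ is attained by a schedule, and is at least $\beta$.

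Moreover, $c(T)\ge0$ for every terminal set $T$ of $\prec'$, since $T$ can be delayed arbitrarily. So $ce\ge0$ for all nonnegative isotone $e$. □

### 4.2 The Construction

**Theorem 4.2** *Let $0<a<1$, $D\ge1$ and $\epsilon>0$. There is a stiff instance that is not series decomposable, has $p(N)=w(N)=1$, and satisfies*
$$\frac12\le z_0\le z_P\le\frac12+\epsilon,\qquad z^{(D)}\le\frac{1+a^2}2+\epsilon,\qquad z_{LO}\ge\frac{1+a}2-\epsilon.$$

**Proof:** Let $b=1-a$. Choose an integer $r\ge\max\{3,7/\epsilon\}$, and then a positive integer $\ell$ so large that
$$(\ell r+1)^D\exp(-\ell/r)\le1/r.\tag{7}$$
Put $m=\ell r$ and $\nu=r^\ell$, and write $[r]=\{1,\dots,r\}$. There are three kinds of jobs.

| Set | Number of jobs | Processing time | Weight |
|---|---|---|---|
| $U=[\ell]\times[r]$ | $m$ | $a/m$ | $0$ |
| $Y=[r]^\ell$ | $\nu$ | $b/(r\nu)$ | $1/\nu$ |
| $V=\{v_y:y\in Y\}$ | $\nu$ | $(1-1/r)\,b/\nu$ | $0$ |

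The predecessors of $y\in Y$ are $v_y$ and all $(i,c)\in U$ with $c\ne y_i$. There are no other precedence relations. Note that $p(N)=w(N)=1$ and that every processing time is at most $1/r$.

If all of $U$ preceded all of $Y$, this order would be a spider, as in the work of von Arnim, Schrader and Wang (1996) on N-sparse posets. The missing relations prevent a suborder of small VC-dimension from capturing that structure.

(I). *The instance does not decompose.* Let $I\ne N$ be a nonempty initial set, and let $S=I\cap Y$. Then $S\ne Y$. If $S=\emptyset$ then $w(I)=0<p(I)$.

Otherwise, let $\Gamma$ be the set of jobs in $U$ with a successor in $S$. Each job in $Y$ has $(1-1/r)m$ predecessors in $U$, and each job in $U$ has $(1-1/r)\nu$ successors. Since $r\ge3$, any two jobs in $Y$ have a common predecessor, so some job in $\Gamma$ has a successor outside $S$. Counting precedence pairs gives $|S|m<|\Gamma|\nu$. Therefore
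$$p(I)\ge\frac{a|\Gamma|}m+\frac{b|S|}\nu>\frac{|S|}\nu=w(I).$$
So the instance is stiff, and $z_0\ge1/2$.

In a series decomposable instance, every minimal job precedes every maximal job. This fails here, since $v_y\not\prec y'$ for $y'\ne y$.

(II). *The bound on $z_P$.* Set $M_j=1/2$ on $U\cup V$ and $M_j=1/2+1/r$ on $Y$. This satisfies (1) and the precedence constraints, so $z_P\le1/2+2/r$.

(III). *The bound on $z_{LO}$.* Every $\delta\in\mathcal L(\prec)$ is monotone, so
$$M_y(\delta)\ge(1-1/r)\,a+\sum_{v\in V}p_v\,\delta_{v,v_y}.$$
The average of the last sum over $y\in Y$ is $p(V)/2$. Hence $z_{LO}\ge(1-1/r)(1+a)/2$.

(IV). *The bound on $z^{(D)}$.* Define
$$M^\circ_j=\frac{a+b^2}2\quad(j\in U),\qquad M^\circ_j=\frac{1+a^2}2\quad(j\in V\cup Y).$$
Let $\widehat M=M^\circ+2/r$ on $U\cup V$, and $\widehat M=M^\circ+6/r$ on $Y$. The objective value of $\widehat M$ is at most $(1+a^2)/2+7/r$. It remains to show that $\widehat M\in R(\prec')$ for every suborder $\prec'$ of VC-dimension at most $D$.

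Let $S_y=\{u\in U:u\prec'y\}$. Call $y$ *heavy* if $|S_y|>\ell$, and *light* otherwise. A family of subsets of an $m$-set with VC-dimension at most $D$ has at most $(m+1)^D$ members (Sauer 1972). This bounds the number of distinct sets $S_y$.

Suppose that $S\subseteq U$ has $s_i$ members with first coordinate $i$. The fraction of jobs $y\in Y$ with $S\prec\{y\}$ is then
$$\prod_i(1-s_i/r)\le\exp(-|S|/r).$$
By (7), at most a fraction $1/r$ of the jobs in $Y$ are heavy.

Let $H$ consist of the heavy jobs $y$ and their partners $v_y$, and let $L=(V\cup Y)\setminus H$. Then $\kappa=p(H)\le1/r$ and $p(L)=b-\kappa$. Put $t=(1+a)/2$, so that $1-t=b/2$.

Order the three classes as $(U,H,L)$ with probability $t$, and as $(L,U,H)$ otherwise. Inside each class, use a uniformly random order. The average is the following fractional ordering $\delta$.

| $\delta_{ij}$ | $j\in U$ | $j\in H$ | $j\in L$ |
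|---|---|---|---|
| $i\in U$ | $1/2$ | $1$ | $t$ |
| $i\in H$ | $0$ | $1/2$ | $t$ |
| $i\in L$ | $1-t$ | $1-t$ | $1/2$ |

The first column is entrywise at most each of the other two, and $v_y$ is always in the same class as $y$. So $\delta$ is monotone for $\prec'$. Its midpoints on $U$, $H$ and $L$ are, respectively,
$$\frac a2+\frac{b(b-\kappa)}2,\qquad a+\frac\kappa2+\frac{b(b-\kappa)}2,\qquad t(a+\kappa)+\frac{b-\kappa}2.$$
Since $a+b^2/2=ta+b/2=(1+a^2)/2$, we have $|M_j(\delta)-M^\circ_j|\le\kappa\le1/r$ for all $j$.

Let $\delta'\in\mathcal L(\prec')$ be the correction of $\delta$ for $\prec'$. The correction lowers the midpoint of a job in $U\cup V$ by at most $p(Y)\le1/r$. It raises that of a light job $y$ by at most $p(S_y)+p_{v_y}\le a/r+b/r=1/r$. It raises that of a heavy job $y$ by at most $p_{v_y}\le1/r$, because $\delta_{uy}=1$ already holds for all $u\in U$.

Thus $|M_j(\delta')-M^\circ_j|\le2/r$ for all $j$. The entries of $e=\widehat M-M(\delta')$ therefore lie in $[0,4/r]$ on $U\cup V$, and in $[4/r,8/r]$ on $Y$. So $e$ is nonnegative and isotone, and $\widehat M\in R(\prec')$. □

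**Corollary 4.3** *For every fixed $D\ge1$, over all instances with $w\neq0$,*
$$\sup\frac{z_{LO}}{z_P}=2,\qquad\sup\frac{z_{LO}}{z_F}=\sup\frac{z_{LO}}{z_S}=\sup\frac{z_{LO}}{z_{QW}}=\sup\frac{z_{LO}}{z^{(D)}}=\frac{1+\sqrt2}2.$$
*The suprema are the same over stiff instances that are not series decomposable.*

**Proof:** Theorem 3.1 and Lemma 3.2 give $z_{LO}\le2z_0\le2z_P$. The other upper bounds follow from Corollary 3.4, since $z_F\le z_S\le z_{QW}\le z^{(D)}$.

For the lower bounds, let $\epsilon\to0$ in Theorem 4.2. For the first supremum, let $a\to1$. For the others, take $a=\sqrt2-1$, which gives $(1+a)/(1+a^2)=\gamma$. □

As $a$ varies, Theorem 4.2 also shows that the second inequality of Corollary 3.4 is asymptotically tight for every value of $z_{LO}/z_0$ between 1 and 2.

## 5 Solving the LP with All Series Inequalities

We have seen that $z_{QW}$ has the same worst-case ratio to $z_{LO}$ as the flow bound. We now show that its LP is much harder to solve. An order has *height two* if it contains no chain of three jobs. A *linear extended formulation* of $Q$ is a polyhedron that projects onto $Q$.

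**Theorem 5.1** *The following hold even for unit processing times and orders of height two.*

*(i). It is coNP-complete to decide whether a given rational vector belongs to $Q$.*

*(ii). Given $w\ge0$, finding an optimal solution over $Q$ is NP-hard under Turing reductions.*

*(iii). For infinitely many $n$, there is an order on $n$ jobs for which every linear extended formulation of $Q$ has $2^{\Omega(n^{1/3})}$ inequalities.*

**Proof:** We first encode cliques as closed sets of a given size, as is standard for the partially ordered knapsack problem (see Johnson and Niemi 1983). Let $G=(V,E)$ be a graph and $k\ge2$ an integer, with $k\le|V|$ and $\binom k2\le|E|$. Put
$$\lambda=|E|+1,\qquad\sigma=\lambda|V|+|E|,\qquad\tau=\lambda k+\binom k2,\qquad s=2\sigma.$$
Let $Z$ be a set of $2s$ elements, divided into the following groups:

- a group of size $\lambda$ for each vertex;
- a group of size 1 for each edge;
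- a bottom group of size $2\sigma-\tau$;
- a top group of size $\sigma+\tau$.

Define a preorder $\sqsubseteq$ on $Z$ as follows. The members of each group are equivalent. A vertex group lies below the groups of its incident edges. The bottom group lies below all others, and the top group above all others. Let $\mathcal X$ be the family of downward closed subsets of $Z$ of size $s$.

A member of $\mathcal X$ contains the bottom group and avoids the top group. If it contains $k'$ vertex groups and $e'$ edge groups, then $\lambda k'+e'=\tau$. As $e'<\lambda$ and $\binom k2<\lambda$, this forces $k'=k$ and $e'=\binom k2$. So the members of $\mathcal X$ correspond exactly to the $k$-cliques of $G$.

The scheduling instance has $n=6s$ unit jobs. The *lower* jobs are a set $A_0$ of $s$ jobs and one job $u^-$ for each $u\in Z$. The *upper* jobs are a set $B_0$ of $s$ jobs and one job $u^+$ for each $u\in Z$. Every lower job precedes every upper job, except that $u^-\not\prec v^+$ when $v\sqsubseteq u$. Define a point $M^\circ$ as follows.

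| Job $j$ | in $A_0$ | $u^-$ | $u^+$ | in $B_0$ |
|---|---|---|---|---|
| $M^\circ_j$ | $7s/4$ | $9s/4$ | $15s/4$ | $17s/4$ |

For $X\in\mathcal X$, let $A_X=A_0\cup\{u^-:u\in X\}$ and $B_X=B_0\cup\{u^+:u\notin X\}$. Then $A_X\prec B_X$.

**Lemma 5.2** *At $M^\circ$, the series inequalities of the pairs $(A_X,B_X)$ with $X\in\mathcal X$ hold with equality. Every other series inequality holds with slack at least $1/(4n^2)$.*

**Proof:** Let $A\prec B$ be nonempty sets, so that $A$ consists of lower jobs and $B$ of upper jobs. Put $X=\{u:u^-\in A\}$ and $Y=\{u:u^+\in B\}$, and write
$$|A\cap A_0|=\alpha s,\qquad|X|=xs,\qquad|B\cap B_0|=\beta s,\qquad|Y|=ys.$$
The sets $X$ and $Y$ are disjoint, so $x+y\le2$. The slack of (2) at $M^\circ$ is
$$s\Big(\frac32-F(\alpha,x)-F(\beta,y)\Big),\qquad\text{where}\quad F(\alpha,x)=\frac{\alpha+x}2-\frac{\alpha}{2(\alpha+x)}.$$

We claim that $F(\alpha,x)\le F(1,x)$, with equality only for $\alpha=1$. For $x=0$ we have $\alpha>0$ and $F(\alpha,0)=(\alpha-1)/2$, so the claim is clear. For $x>0$, it holds because $F$ is convex in $\alpha\in[0,1]$ and $F(0,x)=x/2<F(1,x)$.

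The function $F(1,\cdot)$ is strictly increasing and strictly concave, and $F(1,1)=3/4$. Hence the slack is nonnegative, and it vanishes exactly when $\alpha=\beta=x=y=1$. In that case $Y=Z\setminus X$, and $A\prec B$ says that $X$ is downward closed. So $X\in\mathcal X$.

Finally, the slack is an integer multiple of $1/(4|A||B|)$. If it is positive, it is at least $1/(4n^2)$. □

For $0\le\eta\le1/8$, let $M^\eta$ be obtained from $M^\circ$ by adding $\eta$ on the lower jobs and subtracting $\eta$ on the upper jobs. We check that $M^\eta$ satisfies (1). Its entries lie in $[7s/4,17s/4]$ and add up to $n^2/2$. If $|J|\le3s$, their average over $J$ is at least $7s/4>|J|/2$. Otherwise $c=n-|J|$ is less than $3s$, and
$$\sum_{j\in J}M^\eta_j\ \ge\ \frac{n^2}2-\frac{17s}4\,c\ \ge\ \frac{n^2}2-\Big(n-\frac c2\Big)c\ =\ \frac{|J|^2}2.$$

(i): Take $\eta=1/(8n^2)$. Passing from $M^\circ$ to $M^\eta$ lowers the slack of each series inequality by $2\eta$. By Lemma 5.2, $M^\eta\in Q$ if and only if $G$ has no $k$-clique. The problem is in coNP because a violated inequality is a certificate.

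(ii): Let $Q_0$ be the face of $Q$ on which $\sum_jM_j=n^2/2$. It is a nonempty polytope. The point used in (i) satisfies this equation, so membership in $Q_0$ is coNP-hard.

The vertices of $Q$ have polynomial encoding length. Given an integer vector $c$, we can therefore choose $K$ of polynomial length such that $w=c+K\mathbf 1$ is positive and all minimizers of $wM$ over $Q$ lie in $Q_0$. Such a minimizer also minimizes $cM$ over $Q_0$.

For rational polyhedra with inequalities of polynomial encoding length, separation reduces in polynomial time to linear optimization (Grötschel, Lovász and Schrijver 1988, Theorem 6.4.9). This proves (ii).

(iii): Let $G$ have vertex set $[k]\times\{0,1\}$, with two vertices adjacent when their first coordinates differ. Then $n=\Theta(k^3)$. A $k$-clique is determined by the set $S\subseteq[k]$ of indices $i$ for which it contains $(i,1)$. Let $X_S\in\mathcal X$ be the corresponding closed set.

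For $T\subseteq[k]$, define $c^T\in\mathbb R^Z$ as follows. It equals 1 on one element of the group of each vertex $(i,1)$ with $i\in T$. It equals $-2$ on the edges between these vertices, and 0 elsewhere. Then
$$1-c^T(X_S)=1-|S\cap T|+2\binom{|S\cap T|}2=(1-|S\cap T|)^2.$$
Let $e^T\in\mathbb R^N$ equal $c^T_u$ on each job $u^-$, 1 on a single job of $B_0$, and 0 elsewhere.

The point $M^\circ+\mathbf 1$ lies in $Q$, and its only tight inequalities are those of the pairs $(A_{X_S},B_{X_S})$. At the point $M^\circ+\mathbf 1+\epsilon e^T$, the slack of the inequality for $S$ is
$$\frac{\epsilon}{2s}\,(1-|S\cap T|)^2\ \ge\ 0.\tag{8}$$
For sufficiently small $\epsilon>0$, all these points therefore lie in $Q$. So (8), indexed by $S$ and $T$, is a matrix of slacks of valid inequalities at points of $Q$.

If $Q$ has a linear extended formulation with $t$ inequalities, then every such matrix has nonnegative rank at most $t+1$, by Farkas' lemma (see Yannakakis 1991). The matrix with entries $(1-|S\cap T|)^2$ has nonnegative rank $2^{\Omega(k)}$ (Fiorini et al. 2015; see also Kaibel and Weltge 2015). Hence $t=2^{\Omega(n^{1/3})}$. □

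In particular, $Q$ is not in general the projection of a flow or potential polyhedron of a network of polynomial size.
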